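# Semi-parametric inference from the survivors of a growth-fragmentation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an absorbing growth-fragmentation process observed only through trajectories that have avoided absorption for a long time. Such a survivor may be selected for its age or for the number of jumps it has withstood. We determine exactly which models one survivor can distinguish. The absorption probability can always be estimated. In the subcritical case, the jump rate, the jump distribution and the law of the hitting time cannot be estimated consistently from any fixed number of survivors of the same kind. Two survivors, one of each kind, nevertheless determine the whole model. We construct an estimator that has no tuning parameter and is consistent for every jump density. We compute its rate in the subcritical case and prove this rate optimal under a logarithmic moment condition.

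## 1 Introduction

We consider the process $(X_t)_{t\ge0}$ of Kovacevic and Pflug (2011). It grows exponentially above the level $1$, is multiplied at rate $\lambda$ by random fractions with density $G$, and cannot leave $\Gamma=[0,1]$. Azaïs and Genadot (2015) estimate its absorption probability $p$, and the probabilities $t_m$ of absorption at the $m$-th jump, from one long trajectory. Their data are independent because the record continues after absorption. For an extinct population there is no such record: a long history exists only because the population has survived. What can be learned about $p$ and $(t_m)_{m\ge1}$ from survivors, and does it matter how they were selected?

Later work on this model includes Henshaw et al. (2023), who give a series representation of the absorption event and a net profit condition, and Flores-Contró (2024). Inference conditional on survival has mainly been developed for branching and birth-and-death processes. Braunsteins et al. (2022) and Hautphenne and Horton (2025), the closest works to ours, show that the usual estimators are asymptotically biased and remove the bias using a single trajectory; see also Lalovic et al. (2026). Braunsteins et al. (2025) prove that some parameters of supercritical controlled branching processes have no consistent estimator.

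Three known ideas lie behind our approach. First, a random walk or Brownian motion with negative drift, conditioned to stay positive, is governed by its centred exponential tilt (Iglehart, 1974; Bertoin and Doney, 1994; Martínez and San Martín, 1994). Second, conditioned limits may depend on the clock that defines them (Profeta et al., 2019). Third, differently biased samples can be combined to recover a distribution (Vardi, 1985). To our knowledge, the dependence on the clock has not previously been used to identify a model.

Our framework is semi-parametric, with no smoothness assumption on $G$. Theorem 3.2 shows that the plug-in estimator of $p$ stays consistent even when the estimators of $\lambda$ and $G$ do not. Theorem 3.3 describes all pairs of models that one survivor cannot separate. It implies that no single-trajectory correction of the kind found for branching processes exists here. Our main results are Theorems 3.6 and 3.7: the record of a survivor selected for its age, together with only the *age* of a survivor selected for its number of jumps, recovers the model at the optimal rate. The main tool is an inequality that transfers estimates for independent sums to the conditioned process (Lemma A.6).

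The mechanism is explicit when $G(u)=bu^{b-1}$ and $\lambda>rb$, where $r$ is the growth rate. The two survivors then jump at rates equal to the geometric and the arithmetic mean of $\lambda$ and $rb$. Neither mean determines $\lambda$, but the pair does.

Section 2 defines the model and the observations, Section 3 states the results, and Section 4 treats the example. Lemmas and proofs are given in Appendices A, B and C.

## 2 Problem formulation

### 2.1 A growth-fragmentation model

The growth rate $r>0$ and the initial state $x>1$ are known. The unknown parameter is $\Theta=(\lambda,G)$, where $\lambda>0$ and $G$ is a probability density on $(0,1)$ with distribution function $F$. Under $\mathbb P_\Theta$, the interarrival times $S_k$ are exponential with rate $\lambda$, the fractions $Y_k$ have density $G$, and all these variables are independent. The process follows $X'=r(X-1)^+$ between the times $T_k=S_1+\dots+S_k$ and is multiplied by $Y_k$ at time $T_k$.

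For the process started from $y>1$, let $\tau_y$ be the index of the jump at which it enters $\Gamma$. The absorption features are
$$p(y)=\mathbb P_\Theta(\tau_y<\infty),\qquad t_m(y)=\mathbb P_\Theta(\tau_y=m).$$
We set
$$\xi_t=rt+\sum_{T_k\le t}\log Y_k,\qquad M(s)=\int_0^1u^sG(u)\,du,\qquad \psi(s)=rs+\lambda(M(s)-1).$$
Let $\mu=r+\lambda\,\mathbb E\log Y_1\in[-\infty,r)$. We call $\Theta$ *subcritical*, *critical* or *supercritical* according as $\mu<0$, $\mu=0$ or $\mu>0$. The condition $\int_0^1G(u)u^{-1}du<1+r/\lambda$ of Azaïs and Genadot (2015) implies $\mu>0$. We do not assume that the regime is known.

### 2.2 Semi-parametric framework

We use two clocks, indexed by $\bullet\in\{a,j\}$. The *age clock* is $\sigma_n=n$ and the *jump clock* is $\sigma_n=T_n$. For either one, put
$$V_n=\xi_{\sigma_n},\qquad A_n=\{X_{\sigma_n}>1\}.$$
A *survivor of length $n$* is the trajectory $(X_t)_{t\le\sigma_n}$ conditioned on $A_n$. Its law is denoted $Q^\bullet_{\Theta,n}$.

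Errors are measured by $\rho(\Theta,\Theta')=|\lambda-\lambda'|+\|F-F'\|_\infty$. Estimates of $F$ may be discrete, since the model makes sense for any distribution on $(0,1)$. For true parameters, $\Theta_n\to\Theta$ means that $\lambda_n\to\lambda$ and $\|G_n-G\|_1\to0$.

### 2.3 Some applications

In the ruin model, the age clock selects a household that has stayed out of poverty for $n$ years. The jump clock selects one that has come through $n$ losses. In the population model, the clocks select a population that is extant at age $n$, or after $n$ disasters. In all cases, the size of the original cohort and the histories of its absorbed members are unknown.

## 3 Main results

### 3.1 The parameter seen by a survivor

For the two clocks, the transforms $\varphi_\bullet(s)=\mathbb E_\Theta e^{sV_1}$ are
$$\varphi_a(s)=e^{\psi(s)}\quad(s\ge0),\qquad \varphi_j(s)=\frac{\lambda M(s)}{\lambda-rs}\quad(0\le s<\lambda/r).$$
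With $G_s(u)=u^sG(u)/M(s)$, define the tilted parameters
$$\Theta^a_s=(\lambda M(s),G_s),\qquad \Theta^j_s=(\lambda-rs,G_s).$$
Let $\kappa_\bullet$ be the unique minimiser of $\varphi_\bullet$. The *apparent parameter* is
$$\Theta^\bullet=(\lambda^\bullet,G^\bullet):=\Theta^\bullet_{\kappa_\bullet}.$$
It equals $\Theta$ if $\mu\ge0$. If $\mu<0$, then $0<\kappa_a<\kappa_j$ and both apparent parameters are critical (Lemma A.3).

Let $\overline\Theta_n$ consist of the number of observed jumps divided by $\sigma_n$ and the empirical distribution of the observed fractions. Here and below, estimators take an arbitrary value if no jump is observed.

**Proposition 3.1.** *For every $\Theta$, either clock and every bounded measurable $f$,*
$$\frac1{\sigma_n}\sum_{T_k\le\sigma_n}f(Y_k)\longrightarrow\lambda^\bullet\int_0^1fG^\bullet\qquad\text{in }Q^\bullet_{\Theta,n}\text{-probability}.$$
*In particular, $\rho(\overline\Theta_n,\Theta^\bullet)\to0$ in probability.*

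### 3.2 Absorption probability

Let $\overline p_n$ be the absorption probability of the model $\overline\Theta_n$. This is the full Neumann series of Azaïs and Genadot (2015), computed from the empirical distribution.

**Theorem 3.2.** *For every $\Theta$, either clock and every $y_0>1$, we have $\sup_{1<y\le y_0}|\overline p_n(y)-p(y)|\to0$ in $Q^\bullet_{\Theta,n}$-probability.*

### 3.3 Distribution of the hitting time: one clock

Two sequences of laws are *mutually contiguous* if the same sequences of events have vanishing probability under both. They are *separated* if some sequence of events has probability tending to $1$ under one and to $0$ under the other. We write $\chi^2(Q',Q)=\mathbb E_Q(dQ'/dQ-1)^2$.

**Theorem 3.3.** *Fix a clock.*

*(i) Let $\Theta\ne\Theta'$. If both are subcritical and have the same apparent parameter, then $(Q^\bullet_{\Theta,n})$ and $(Q^\bullet_{\Theta',n})$ are mutually contiguous. In every other case they are separated.*

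*(ii) If $\Theta$ is subcritical, there is a constant $C$ such that*
$$\chi^2\big(Q^\bullet_{\Theta^\bullet_s,n},Q^\bullet_{\Theta,n}\big)\le Cs^2\qquad\text{for all }n\ge1\text{ and }0\le s\le\kappa_\bullet/4.$$

**Corollary 3.4.** *Let $\Theta$ be subcritical. Suppose that we observe $N$ independent survivors for the same clock, of arbitrary prescribed lengths.*

*(i) Let $\Psi$ be $\lambda$, or $F(u)$ where $0<F(u)<1$, or $t_m(y)$ where $t_m(y)>0$. For fixed $N$ and any $s_0\in(0,\kappa_\bullet)$, no estimator of $\Psi$ is consistent at all the parameters $\Theta_s^\bullet$, $0\le s<s_0$, as the lengths grow.*

*(ii) There is $c>0$, independent of $N$ and of the lengths, such that every estimator of $\lambda$ has error at least $cN^{-1/2}$ with probability at least $1/4$ under some $\Theta^\bullet_s$, $0\le s\le\kappa_\bullet/4$.*

### 3.4 Distribution of the hitting time: two clocks

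Each clock hides a curve of parameters, but the two curves are different. Put $\nu(du)=\lambda^aG^a(u)\,du$ and $L(s)=\int u^s\,\nu(du)$.

**Proposition 3.5.** *Let $\Theta$ be subcritical. Then $\Delta=\kappa_j-\kappa_a$ and $\kappa_a$ are the unique positive solutions of the successive equations*
$$\frac{L'(\Delta)}{L(\Delta)}=-\frac r{\lambda^j},\qquad L(-\kappa_a)-r\kappa_a=\lambda^j+r\Delta. \tag{1}$$
*Moreover, $\lambda G(u)\,du=u^{-\kappa_a}\nu(du)$. Hence $\Theta^a$ and the single number $\lambda^j$ determine $\Theta$.*

We now observe two independent survivors, with joint law $\mathbf Q_{\Theta,n}=Q^a_{\Theta,n}\otimes Q^j_{\Theta,n}$. We use the fractions $Y_k$ of the first and the age $T_n'$ of the second. Set
$$\widehat\nu=\frac1n\sum_{T_k\le n}\delta_{Y_k},\qquad \widehat L(s)=\int u^s\,\widehat\nu(du),\qquad \widehat\ell=\frac n{T_n'},$$
$$\widehat\Delta=\inf\big\{s\ge0:\ \widehat L'(s)/\widehat L(s)\ge-r/\widehat\ell\,\big\},\qquad\widehat\beta=\widehat\ell+r\widehat\Delta.$$
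If $0<\widehat\Delta<\infty$ and $\widehat\beta>\widehat L(0)$, let $\widehat\kappa$ be the positive solution of
$$\widehat L(-s)-rs=\widehat\beta .$$
It exists and is unique because the left side is convex and tends to infinity. Otherwise let $\widehat\kappa=0$. Our estimator $\widehat\Theta_n$ is
$$\widehat\lambda_n=\widehat L(-\widehat\kappa),\qquad \widehat F_n(v)=\frac1{\widehat\lambda_n}\int_{(0,v]}u^{-\widehat\kappa}\,\widehat\nu(du), \tag{2}$$
and $\widehat t_{m,n}$ is the function $t_m$ of the model $\widehat\Theta_n$. For subcritical $\Theta$, its accuracy is described by
$$\varepsilon_n(\Theta)=\inf_{0<v\le1}\left\{F(v)+\Big(\frac1n\int_v^1u^{-\kappa_a}G(u)\,du\Big)^{1/2}\right\}. \tag{3}$$

**Theorem 3.6.** *(i) For every $\Theta$ and every $m$, both $\rho(\widehat\Theta_n,\Theta)$ and $\sup_{y>1}|\widehat t_{m,n}(y)-t_m(y)|$ tend to $0$ in $\mathbf Q_{\Theta,n}$-probability.*

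*(ii) Let $\Theta$ be subcritical, let $\Theta_n\to\Theta$ be any sequence, and let $y_0>1$. Under $\mathbf Q_{\Theta_n,n}$,*
$$\rho(\widehat\Theta_n,\Theta_n)+\sup_{m\ge1}\ \sup_{1<y\le y_0}\big|\widehat t_{m,n}(y)-t_m^{\Theta_n}(y)\big|=O_P\big(\varepsilon_n(\Theta_n)\big).$$

This locally uniform rate cannot be improved, even if both records are used in full.

**Theorem 3.7.** *Assume $-\infty<\mu<0$. Let $\Psi$ be either $\lambda$ or $t_1(y)$, with $1<y<e^{r/\lambda}$ fixed. There are $c>0$ and $\Theta_n\to\Theta$, with $\varepsilon_n(\Theta_n)=O(\varepsilon_n(\Theta))$, such that for all large $n$ and every estimator $\widetilde\Psi$,*
$$\max_{\Theta'\in\{\Theta,\Theta_n\}}\mathbf Q_{\Theta',n}\Big(|\widetilde\Psi-\Psi(\Theta')|\ge c\,\varepsilon_n(\Theta)\Big)\ge c .$$

**Remark 3.8.** The rate is $n^{-1/2}$ when $\int_0^1u^{-\kappa_a}G(u)\,du<\infty$. In general, the term $F(v)$ in (3) accounts for losses so severe that a survivor is unlikely to have met any.

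## 4 An explicit illustration

Let $G(u)=bu^{b-1}$, the family from which Azaïs and Genadot (2015) take their example. Then $M(s)=b/(b+s)$, and the model is subcritical when $\lambda>rb$. In that case
$$\kappa_a=\sqrt{\lambda b/r}-b,\qquad \kappa_j=\frac{\lambda/r-b}2,\qquad \lambda^a=\sqrt{\lambda\, rb},\qquad\lambda^j=\frac{\lambda+rb}2 .$$
The two apparent rates give
$$\lambda=\lambda^j+\sqrt{(\lambda^j)^2-(\lambda^a)^2},\qquad rb=\lambda^j-\sqrt{(\lambda^j)^2-(\lambda^a)^2}.$$

The bias can be large. For $r=1$ we have $t_1(2)=\lambda\int_0^1w^{\lambda+b-1}(1+w)^{-b}dw$, which yields the following values.

| Model | Jump rate | Exponent $b$ | $t_1(2)$ |
|---|---|---|---|
| True | 9 | 1 | 0.472 |
| Apparent, age clock | 3 | 3 | 0.081 |
| Apparent, jump clock | 5 | 5 | 0.020 |

When the form of $G$ is not known to the statistician, minimising (3) gives the optimal rate
$$\varepsilon_n\asymp\begin{cases}n^{-1/2}&\text{if }rb<\lambda<4rb,\\ (n^{-1}\log n)^{1/2}&\text{if }\lambda=4rb,\\ n^{-\sqrt{rb/\lambda}}&\text{if }\lambda>4rb.\end{cases}$$
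For the true model in the table, it is $n^{-1/3}$.

## Appendix A. Some technical lemmas

The $k$-th *block* is the pair $(S_k,Y_k)$ for the jump clock. For the age clock it is the set of pairs $(T_i-k+1,Y_i)$ with $k-1<T_i\le k$. Under $\mathbb P_\Theta$ the blocks are i.i.d., and $V_k-V_{k-1}$ is a function of the $k$-th block. We write $\underline V_n=\min_{0\le k\le n}V_k$. The positive constants $c,C$ may change from line to line.

The first two lemmas hold for any distribution $F$ on $(0,1)$. The series in the first one appears in Henshaw et al. (2023).

**Lemma A.1.** *Let*
$$D_t=1+\sum_{T_k\le t}(1-Y_k)e^{-\xi_{T_k}}=e^{-\xi_t}+r\int_0^te^{-\xi_s}ds .$$

*(i) The process started from $y>1$ satisfies $X_t>1$ if and only if $D_t<y$. In that case $\xi_s>-\log y$ for all $s\le t$.*

*(ii) For either clock, $D_{\sigma_n}\le e^r\sum_{k=0}^ne^{-V_k}$.*

*(iii) If $\mu\le0$, then $p\equiv1$. If $\mu>0$, then $D_\infty=\sum_{k\ge1}(1-e^{-rS_k})e^{-\xi_{T_{k-1}}}$ is finite, has a continuous law, and $p(y)=\mathbb P(D_\infty>y)<1$ for all $y>1$.*

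*Proof.* Both expressions for $D$ start from $1$, are constant between jumps and have the same jumps. By induction on the jumps, $X_t-1=e^{\xi_t}(y-D_t)$ up to and including the absorption time. Since $D$ is nondecreasing and $D_s\ge e^{-\xi_s}$, (i) follows.

The contribution of the $k$-th block to $r\int e^{-\xi_s}ds$ is at most $e^{-V_{k-1}}$ for the jump clock. For the age clock it is at most $(e^r-1)e^{-V_k}$, because $\xi_s\ge V_k-r(k-s)$ for $s\le k$. This proves (ii).

If $\mu\le0$, the random walk $(\xi_{T_k})$ is unbounded below, so $p\equiv1$ by (i). If $\mu>0$, the series converges by the law of large numbers. Moreover,
$$D_\infty=1+e^{-rS_1}(D'/Y_1-1),$$
where $D'\ge1$ and $(D',Y_1)$ is independent of $S_1$. Hence the law of $D_\infty$ is continuous and charges every interval $(1,y)$. ∎

**Lemma A.2.** *For all $\Theta,\Theta'$, $y>1$ and $m\ge1$,*
$$|\mathbb P_{\Theta'}(\tau_y>m)-\mathbb P_\Theta(\tau_y>m)|\le\big(\|F-F'\|_\infty+|\log(\lambda/\lambda')|\big)\sum_{k=0}^{m-1}\mathbb P_\Theta(\tau_y>k).$$

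*Proof.* Change the law of $(S_k,Y_k)$ from $\Theta$ to $\Theta'$ successively for $k=m,\dots,1$. With the other variables fixed, the indicator of $\{\tau_y>m\}$ is nondecreasing in $S_k$ and in $Y_k$. It vanishes unless $\tau_y>k-1$, an event that depends only on pairs not yet changed. The $k$-th change therefore costs at most $\mathbb P_\Theta(\tau_y>k-1)$ times the sum of the two Kolmogorov distances. Finally, $\sup_{s\ge0}|e^{-\lambda s}-e^{-\lambda's}|\le|\log(\lambda/\lambda')|$. ∎

We will use the usual likelihood formula. If $G'$ vanishes wherever $G$ does, then on the first $n$ blocks,
$$\frac{d\mathbb P_{\Theta'}}{d\mathbb P_\Theta}=e^{(\lambda-\lambda')\sigma_n}\prod_{T_k\le\sigma_n}\frac{\lambda'G'(Y_k)}{\lambda G(Y_k)}. \tag{4}$$
Once a clock is fixed, we abbreviate $\kappa=\kappa_\bullet$, $Q=Q^\bullet_{\Theta,n}$ and $\mathbb P^*=\mathbb P_{\Theta^\bullet}$, and we put $z_n(s)=\mathbb E^*[e^{-sV_n};A_n]$.

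**Lemma A.3.** *We have*
$$\frac{dQ}{d\mathbb P^*}=\frac{e^{-\kappa V_n}\mathbf 1_{A_n}}{z_n(\kappa)}. \tag{5}$$
*If $\mu\ge0$, then $\kappa_a=\kappa_j=0$. If $\mu<0$, then $0<\kappa_a<\kappa_j$ and $\Theta^\bullet$ is critical. In that case every $\Theta_s^\bullet$ with $0\le s<\kappa_\bullet$ is subcritical with apparent parameter $\Theta^\bullet$.*

*Proof.* By (4), $\mathbb P_{\Theta_s^\bullet}$ has density $e^{sV_n}\varphi_\bullet(s)^{-n}$ with respect to $\mathbb P_\Theta$. This gives (5). It also shows that successive tilts add, and that $V_1$ has mean $(\log\varphi_\bullet)'(s)$ under $\Theta^\bullet_s$.

The function $\log\varphi_\bullet$ is strictly convex and tends to infinity at the right end of its domain. Its slope at $0$ is $\mu$ or $\mu/\lambda$. This proves everything except $\kappa_a<\kappa_j$.

If $\mu<0$, then $\psi(\kappa_a)<0$, so $r\kappa_a<\lambda$. Since $\varphi_j(s)=1+\psi(s)/(\lambda-rs)$ and $\psi'(\kappa_a)=0$, we get
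$$\varphi_j'(\kappa_a)=r\psi(\kappa_a)/(\lambda-r\kappa_a)^2<0 .\qquad∎$$

In the rest of this appendix, $\Theta$ is subcritical. *Unless stated otherwise, the constants are uniform on a neighbourhood of $\Theta$.* Indeed, if $\Theta_n\to\Theta$, then $M_n$ and all its derivatives converge locally uniformly on $(0,\infty)$. Thus $\Theta_n$ is eventually subcritical, and the minimisers, the apparent parameters and the cumulants of $V_1$ under $\mathbb P^*$ converge. In particular, the centred variable $V_1$ has variance bounded below and third absolute moment bounded above.

The next estimates are standard. We include the argument because we need this uniformity.

**Lemma A.4.** *There are $K$ and $n_0$ such that $\mathbb P^*(0\le V_n\le K)\ge cn^{-1/2}$ for $n\ge n_0$. For all $n\ge0$ and $y,z\ge0$,*
$$\sup_{v\in\mathbb R}\mathbb P^*(V_n\in[v,v+1])\le C(n+1)^{-1/2}, \tag{6}$$
$$\mathbb P^*\big(\underline V_n\ge-y,\ y+V_n\in[z,z+1]\big)\le C(1+y)(1+z)(n+1)^{-3/2}. \tag{7}$$

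*Proof.* The first two claims follow from the Berry–Esseen inequality, taking $K$ large.

Nagaev (1970) proved that a centred walk whose steps have variance $\sigma^2$ and third absolute moment $c_3$ satisfies
$$\sup_{v\ge0}\Big|\mathbb P\big(\max_{1\le k\le n}V_k<v\sigma\sqrt n\big)-\sqrt{2/\pi}\int_0^ve^{-u^2/2}du\Big|\le \frac{C_0\,c_3^2}{\sigma^6\sqrt n},$$
with $C_0$ absolute. Hence $\mathbb P^*(\underline V_n\ge-y)\le C(1+y)(n+1)^{-1/2}$, and the same holds for $-V$.

For (7), we may assume $n\ge3$. Split the increments into three consecutive groups of nearly equal size. On the event in (7), the walk of the first group stays above $-y$. The reversed walk $V_{n-i}-V_n$ of the last group stays above $-z-1$. Given these two groups, the sum of the middle group lies in a prescribed unit interval. Multiplying the three bounds gives (7). ∎

Bounds of the next type are familiar for branching processes in random environment (Geiger et al., 2003).

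**Lemma A.5.** *For $n\ge1$ and $s$ in a compact subset of $(0,\infty)$, we have $cn^{-3/2}\le z_n(s)\le Cn^{-3/2}$. Consequently,*
$$\mathbb E_Q\,e^{3\kappa|V_n|/4}\le C. \tag{8}$$
*For fixed $\Theta$, we also have $\mathbb P^*(A_n)\ge cn^{-1/2}$.*

*Proof.* Lemma A.1(i) and (7) give
$$z_n(s)\le w_n(s):=\mathbb E^*[e^{-sV_n};\underline V_n\ge-\log x]\le C(n+1)^{-3/2}. \tag{9}$$

For the lower bound, let $H_n=\{\underline V_n\ge0,\ V_n\le K\}$. If $0\le V_n\le K$, the cyclic shift of the increments that starts at a minimum of the walk belongs to $H_n$. Thus $\mathbb P^*(H_n)\ge cn^{-3/2}$ for $n\ge n_0$. By the Markov property and two applications of (7),
$$\mathbb E^*[e^{-V_k};H_n]\le\frac{C\,\mathbb E^*[(1+V_k)e^{-V_k};\underline V_k\ge0]}{(n-k+1)^{3/2}}\le\frac C{(k+1)^{3/2}(n-k+1)^{3/2}}. \tag{10}$$
Summing over $k$ and using Lemma A.1(ii), we obtain $\mathbb E^*[D_{\sigma_n}\mid H_n]\le C$. By Markov's inequality, there is a constant $y_1>x$ such that
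$$\mathbb P^*(D_{\sigma_n}<y_1,\ V_n\le K)\ge cn^{-3/2}\qquad(n\ge n_0). \tag{11}$$

There is also an event of probability at least $c$, depending on a fixed number $l$ of initial blocks, on which $X_{\sigma_l}\ge y_1$ and $V_l\le C$. For the age clock, require that no jump occur before a large time $l$. For the jump clock, take $l=1$ and require $Y_1\ge u_0$ and $S_1\in[s_1,s_1+1]$, with $u_0$ small and then $s_1$ large. Applying (11) to the remaining blocks gives $z_n(s)\ge cn^{-3/2}$ for $n\ge n_0+l$. For the finitely many smaller $n$, impose the initial requirement on every block.

On $A_n$ we have $|V_n|\le V_n+2\log x$. The left side of (8) is therefore at most $Cz_n(\kappa/4)/z_n(\kappa)\le C$.

For the last claim, repeat the argument with $\{\underline V_n\ge0\}$ in place of $H_n$. Its probability is at least $cn^{-1/2}$, as for any centred walk with finite variance (Feller, 1971, Chapter XII). The bound (10) becomes $C(k+1)^{-3/2}(n-k+1)^{-1/2}$, whose sum over $k$ is $O(n^{-1/2})$. ∎

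The density (5) can be of order $n^{3/2}$, so a direct change of measure would lose the rate. The following lemma avoids this loss. It uses cyclic shifts, a classical device of fluctuation theory (Feller, 1971, Chapter XII).

**Lemma A.6.** *Let $f$ be a function of one block, with values in $\mathbb R$ or in the càdlàg functions on $[0,1]$ with the supremum norm. Let $U_m$ be the sum of $f$ over the first $m$ blocks. For every nondecreasing $g\ge0$ and every $n\ge2$,*
$$\mathbb E_Q\,g(\|U_n\|)\le C\max_{m\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}}\big(\mathbb E^*[g(2\|U_m\|)^2]\big)^{1/2},$$
*where $C$ does not depend on $f$, $g$ or $n$.*

*Proof.* For $0\le i<n$, let $B_i$ be the event that the walk built from the blocks $i+1,\dots,n,1,\dots,i$ stays in $[-\log x,\infty)$. Put $R=\sum_i\mathbf 1_{B_i}$. Then $A_n\subset B_0$, and $R$, $V_n$ and $U_n$ are invariant under cyclic shifts of the blocks.

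On $B_0\cap B_i$, the independent walks built from the blocks $1,\dots,i$ and $i+1,\dots,n$ both stay in $[-\log x,\infty)$. By (9),
$$\mathbb E^*[R^2e^{-\kappa V_n}]=n\sum_{i=0}^{n-1}\mathbb E^*[e^{-\kappa V_n};B_0\cap B_i]\le n\sum_{i=0}^{n-1}w_i(\kappa)w_{n-i}(\kappa)\le Cn^{-1/2}.$$
Since $R=0$ when $V_n<-\log x$, cyclic invariance and the Cauchy–Schwarz inequality give
$$z_n(\kappa)\,\mathbb E_Q\,g(\|U_n\|)\le\frac1n\mathbb E^*\big[g(\|U_n\|)Re^{-\kappa V_n}\big]\le Cn^{-5/4}\Big(\mathbb E^*\big[g(\|U_n\|)^2e^{-\kappa V_n};V_n\ge-\log x\big]\Big)^{1/2}.$$

Write $U_n=U'+U''$, where the two terms are the sums over the two halves of the blocks. Then $g(\|U_n\|)^2\le g(2\|U'\|)^2+g(2\|U''\|)^2$. By (6), the conditional expectation of $e^{-\kappa V_n}\mathbf 1_{\{V_n\ge-\log x\}}$ given either half is at most $Cn^{-1/2}$. The last display is thus at most $Cn^{-3/2}$ times the maximum in the statement. We conclude with $z_n(\kappa)\ge cn^{-3/2}$. ∎

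## Appendix B. Proofs of the main results

### B.1 Proof of Proposition 3.1

Under $\mathbb P^*$, any fixed deviation from the stated limit has exponentially small probability, by Chernoff's bound. It therefore suffices to bound the density (5) by $e^{o(n)}$.

If $\mu<0$, it is at most $Cn^{3/2}$ by Lemma A.5. If $\mu>0$, it is at most $1/(1-p(x))$.

If $\mu=0$, take a small $s>0$ and put $q(s)=(\log\varphi_\bullet)'(s)>0$. Since $\varphi_\bullet(s)\ge1$,
$$\mathbb P_\Theta(A_n)=\varphi_\bullet(s)^n\,\mathbb E_{\Theta_s^\bullet}[e^{-sV_n};A_n]\ge e^{-2sq(s)n}\,\mathbb P_{\Theta_s^\bullet}\big(A_n,\ V_n\le2q(s)n\big).$$
The last probability has a positive limit because $\Theta^\bullet_s$ is supercritical. Letting $s\downarrow0$ shows that $\mathbb P_\Theta(A_n)=e^{-o(n)}$.

The distribution functions converge uniformly because their limit is continuous. ∎

### B.2 Proof of Theorem 3.2

Suppose that $\mu\le0$. Then $p\equiv1$ and $\Theta^\bullet$ is critical. For each $m$, Proposition 3.1 and Lemma A.2 give
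$$\sup_{1<y\le y_0}(1-\overline p_n(y))\le\mathbb P_{\overline\Theta_n}(\tau_{y_0}>m)\longrightarrow\mathbb P_{\Theta^\bullet}(\tau_{y_0}>m)$$
in probability. The right side tends to $0$ as $m\to\infty$, by Lemma A.1(iii).

Suppose that $\mu>0$. The claim is then a continuity property of perpetuities, of the kind studied by Grübel and Pitts (2000). Since $Q\le C\,\mathbb P_\Theta$, we may work under $\mathbb P_\Theta$. Almost surely, the empirical rate tends to $\lambda$ and the empirical law of $\log Y_1$ converges in the Wasserstein distance $W_1$.

Fix a sequence of parameters $\Theta'$ converging in this sense. They are eventually supercritical. Couple their pairs $(S_k',Y_k')$ with $(S_k,Y_k)$ by quantiles, independently in $k$, and put
$$\eta_k=r|S_k'-S_k|+|\log(Y_k'/Y_k)|,\qquad\eta=\sup_{k\ge1}\frac{\eta_1+\dots+\eta_k}k .$$
Then $\mathbb E\eta_1\to0$. The maximal ergodic inequality $\mathbb P(\eta>a)\le\mathbb E\eta_1/a$ shows that $\eta\to0$ in probability. By Lemma A.1(iii),
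$$|D_\infty'-D_\infty|\le2\sum_{k\ge1}(e^{k\eta}-1)e^{-\xi_{T_{k-1}}}.$$
This tends to $0$ in probability, because $\xi_{T_k}/k\to\mu/\lambda>0$. The law of $D_\infty$ is continuous, so the absorption probabilities converge uniformly. ∎

### B.3 Proof of Theorem 3.3

(i) If the apparent parameters differ, Proposition 3.1 separates the two sequences. Suppose that they coincide. At least one of the two models is then subcritical, say $\Theta$.

If $\Theta'$ is also subcritical, with minimiser $\kappa'$, then (5) gives
$$\log\frac{dQ^\bullet_{\Theta',n}}{dQ^\bullet_{\Theta,n}}=(\kappa-\kappa')V_n+\log\frac{z_n(\kappa)}{z_n(\kappa')}.$$
By Lemma A.5, this is tight under both sequences, which implies mutual contiguity.

Otherwise $\Theta'=\Theta^\bullet$. The event $\{V_n\le n^{1/4}\}$ has $Q^\bullet_{\Theta,n}$-probability tending to $1$, by (8). By (7) and Lemma A.5, its $Q^\bullet_{\Theta',n}$-probability is at most $Cn^{1/2}n^{-3/2}/\mathbb P^*(A_n)\le Cn^{-1/2}$.

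(ii) The likelihood ratio is $e^{sV_n}/\mathbb E_Qe^{sV_n}$, and its denominator is at least $x^{-s}$. By (8),
$$\chi^2\le x^{2s}\,\mathbb E_Q(e^{sV_n}-1)^2\le x^{2s}s^2\,\mathbb E_Q\big[V_n^2e^{\kappa|V_n|/2}\big]\le Cs^2.\qquad∎$$

### B.4 Proof of Corollary 3.4

Let $\lambda_s$ be the jump rate of $\Theta^\bullet_s$. For $s\le\kappa/4$, the $\chi^2$-divergence between the laws of the $N$ survivors under $\Theta^\bullet_s$ and $\Theta$ is at most $e^{CNs^2}-1$.

(i) This bound shows that an estimator consistent at $\Theta$ also converges to $\Psi(\Theta)$ under $\Theta_s^\bullet$. It remains to check that $s\mapsto\Psi(\Theta_s^\bullet)$ is not constant near $0$. For $\lambda$ and $F(u)$, it is strictly decreasing. For $t_m(y)$, it equals
$$\Big(\frac{\lambda_s}{M(s)}\Big)^m\int_{\{\tau_y=m\}}\ \prod_{k=1}^me^{-\lambda_sv_k}u_k^sG(u_k)\,dv_k\,du_k,$$
where the domain of integration does not depend on $s$. This function is continuous and positive at $0$, and real-analytic in the interior of the domain of $\varphi_\bullet$.

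At the right end of that domain, $\lambda_s\to0$, while $G_s$ stochastically dominates $G$. Since $\tau_y\le m$ forces $Y_1\cdots Y_m(1+(y-1)e^{rS_1})\le1$, the function tends to $0$ there. It is therefore constant on no interval.

(ii) Take $s=c_1N^{-1/2}$, with $c_1\le\kappa/4$ so small that the divergence is at most $1$. The total variation distance is then at most $1/2$. For both clocks, $\lambda-\lambda_s\ge rs$; for the age clock this is the inequality $\psi(s)\le0$. Under one of the two parameters, the error is thus at least $rs/2$ with probability at least $1/4$. ∎

### B.5 Proof of Proposition 3.5

By definition, $\nu(du)=\lambda u^{\kappa_a}G(u)\,du$, so $L(s)=\lambda M(\kappa_a+s)$. The first equation in (1) is $(\log\varphi_j)'(\kappa_j)=0$. Its solution is unique because $\log L$ is strictly convex.

Both sides of the second equation equal $\beta:=\lambda-r\kappa_a$. The convex function $s\mapsto L(-s)-rs$ starts from $L(0)=\beta+\psi(\kappa_a)<\beta$. It therefore takes the value $\beta$ at most once on $(0,\infty)$. ∎

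### B.6 Proof of Theorem 3.6

We begin with (ii). All deterministic quantities refer to $\Theta_n$, and we write $\kappa=\kappa_a$ and $\varepsilon=\varepsilon_n(\Theta_n)$. The numbers $\kappa$, $\Delta$ and $\gamma:=\beta-L(0)=-\psi(\kappa)$ have positive limits. From (3), we have $n^{-1/2}\le\varepsilon$ and $\varepsilon\to0$.

*Step 1: linear statistics.* Lemma A.6 with $g(t)=\sqrt t$ shows that, if $\mathbb E^*\|U_m\|\le b_n$ for all $m\le n$, then
$$Q(\|U_n\|>ab_n)\le Ca^{-1/2}\qquad(a>0). \tag{12}$$
Apply this to centred sums whose terms have bounded variance. We find that
$$\widehat\ell-\lambda^j,\qquad\widehat L(0)-L(0),\qquad\widehat L(s)-L(s),\qquad\widehat L'(s)-L'(s)$$
are $O_P(n^{-1/2})$, with tail bounds that are uniform over deterministic $s\in[\Delta/2,2\Delta]$.

Next, for the age clock, consider
$$U_m(v)=\sum_{T_k\le m}Y_k^{-\kappa}\mathbf 1_{\{Y_k\le v\}}-m\lambda F(v).$$
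Under $\mathbb P^*$, the fractions observed before time $m$ form a Poisson process with intensity $m\nu$. Thus $U_m$ is centred and has independent increments in $v$. For any $w\in(0,1]$, a first moment bound and Doob's inequality give
$$\mathbb E^*\sup_{v\le w}|U_m(v)|\le2m\lambda F(w),\qquad \mathbb E^*\sup_{v\ge w}|U_m(v)-U_m(w)|\le2\Big(m\lambda\int_w^1u^{-\kappa}G(u)\,du\Big)^{1/2}.$$
Optimising over $w$ yields $\mathbb E^*\|U_m\|\le Cn\varepsilon$ for $m\le n$. By (12),
$$\sup_v\Big|\int_{(0,v]}u^{-\kappa}\,\widehat\nu(du)-\lambda F(v)\Big|=O_P(\varepsilon). \tag{13}$$

*Step 2: estimation of $\Delta$.* We have $(\log L)''\ge c$ on $[\Delta/2,2\Delta]$. By (1) and Step 1, the inequalities
$$\frac{\widehat L'}{\widehat L}\big(\Delta-an^{-1/2}\big)<-\frac r{\widehat\ell}<\frac{\widehat L'}{\widehat L}\big(\Delta+an^{-1/2}\big)$$
hold with a probability whose lower limit in $n$ tends to $1$ as $a\to\infty$. The function $\widehat L'/\widehat L$ is nondecreasing. Hence $\widehat\Delta-\Delta$ and $\widehat\beta-\beta$ are $O_P(n^{-1/2})$.

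*Step 3: estimation of $\kappa$.* Let $J(s)=\widehat L(-s)-rs-\widehat L(0)$. With probability tending to $1$, $\widehat\kappa$ is the positive root in its definition. By the previous steps,
$$J(\widehat\kappa)=\widehat\beta-\widehat L(0)=\gamma+O_P(n^{-1/2}),\qquad J(\kappa)=\gamma+O_P(\varepsilon).$$
Since $J$ is convex and $J(0)=0$, the ratio $J(s)/s$ is nondecreasing. When both values above are positive, it follows that $\widehat\kappa/\kappa$ lies between $1$ and $J(\widehat\kappa)/J(\kappa)$. Therefore $\widehat\kappa-\kappa=O_P(\varepsilon)$ and
$$\widehat\lambda_n=\widehat\beta+r\widehat\kappa=\lambda+O_P(\varepsilon).$$

*Step 4: conclusion of (ii).* The function $u^{-\widehat\kappa}-u^{-\kappa}$ has constant sign on $(0,1)$. Hence
$$\int|u^{-\widehat\kappa}-u^{-\kappa}|\,\widehat\nu(du)=|\widehat\lambda_n-\widehat L(-\kappa)|=O_P(\varepsilon).$$
With (13), this gives $\rho(\widehat\Theta_n,\Theta_n)=O_P(\varepsilon)$.

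For $y\le y_0$, Lemma A.1(i) and Markov's inequality give $\mathbb P_{\Theta_n}(\tau_y>k)\le y_0^{\kappa_j}\varphi_j(\kappa_j)^k$, where $\varphi_j(\kappa_j)\le1-c$. The sum in Lemma A.2 is thus bounded uniformly in $m$ and $y\le y_0$. This proves (ii).

We turn to (i). By Lemma A.2, it suffices to prove that $\rho(\widehat\Theta_n,\Theta)\to0$. The subcritical case follows from (ii).

If $\mu>0$, the conditioned laws have bounded densities with respect to $\mathbb P_\Theta$. Hence $\widehat\ell\to\lambda$ and $\widehat L'(0)/\widehat L(0)\to\mathbb E\log Y_1>-r/\lambda$ in probability. With probability tending to $1$ we then have $\widehat\Delta=\widehat\kappa=0$, and Proposition 3.1 applies.

If $\mu=0$, Proposition 3.1 gives $\widehat\ell\to\lambda$, $\widehat L(0)\to\lambda$ and, for each $s>0$,
$$\widehat L'(s)/\widehat L(s)\to M'(s)/M(s)>-r/\lambda .$$
Thus $\widehat\Delta\to0$ and $\widehat\beta\to\lambda$. Fix $s>0$. Since $u^{-s}>1-s\log u$ and $\mu=0$, there is a finite $B$ such that $\lambda\,\mathbb E\min(Y_1^{-s},B)-rs>\lambda$. By Proposition 3.1, $\widehat L(-s)-rs>\widehat\beta$ with probability tending to $1$, and then $\widehat\kappa<s$. Hence $\widehat\kappa\to0$.

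Now $\widehat\lambda_n$ equals either $\widehat L(0)$ or $\widehat\beta+r\widehat\kappa$, so it tends to $\lambda$. The nonnegative measure $(u^{-\widehat\kappa}-1)\widehat\nu(du)$ has mass $\widehat\lambda_n-\widehat L(0)\to0$. A last application of Proposition 3.1 completes the proof. ∎

## Appendix C. Optimality of the rate $\varepsilon_n$

We prove Theorem 3.7 by Le Cam's two-point method (Tsybakov, 2009, Chapter 2). The perturbation must be hard to detect under both clocks at once. Write $\kappa=\kappa_a$ and $\varepsilon=\varepsilon_n(\Theta)$, and let $n$ be large.

*Step 1: the perturbation.* By continuity, we can choose $v\in(0,1)$ such that
$$h(u)=\min\{1,(v/u)^\kappa\}\qquad\text{satisfies}\qquad\int_0^1h^2u^\kappa G=\frac1n. \tag{14}$$
Put $I=\int_v^1u^{-\kappa}G$ and $\bar h=\int_0^1hG=F(v)+v^\kappa I$. Then
$$\frac1n=\int_0^vu^\kappa G+v^{2\kappa}I\le v^\kappa\bar h .$$
It follows that $v^\kappa\ge1/n$ and $I/n\le\bar h^2$. On the other hand, (14) and the Cauchy–Schwarz inequality give $\bar h\le F(w)+(n^{-1}\int_w^1u^{-\kappa}G)^{1/2}$ for every $w$. Therefore
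$$\bar h\le\varepsilon\le F(v)+(I/n)^{1/2}\le2\bar h. \tag{15}$$

The continuous function $s\mapsto\psi(s)+\lambda\int hu^sG$ is positive at $0$. At any fixed $s\in(0,\kappa)$ it is negative for large $n$, since $\bar h\to0$. Its first positive zero $\delta$ therefore exists and tends to $0$. Define $\Theta_n$ by
$$\lambda_nG_n(u)=\lambda\,(1+h(u))\,u^\delta G(u).$$
The choice of $\delta$ gives $\lambda_n=\lambda-r\delta$, and clearly $\Theta_n\to\Theta$. By (4), for *both* clocks and every number $m$ of blocks,
$$\frac{d\mathbb P_{\Theta_n}}{d\mathbb P_\Theta}=e^{\delta V_m}\prod_{T_k\le\sigma_m}(1+h(Y_k)). \tag{16}$$

*Step 2: the targets are far apart.* We have $\psi(\delta)\ge\mu\delta$ and $\int hu^\delta G\ge\bar h-\delta\,\mathbb E|\log Y_1|$. The equation for $\delta$ and (15) then yield
$$\delta\ge\frac{\lambda\bar h}{|\mu|+\lambda\,\mathbb E|\log Y_1|}\ge c\,\varepsilon .$$
Thus $\lambda-\lambda_n\ge c\varepsilon$.

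For $t_1(y)$, note that $\tau_y>1$ if and only if $\xi_{T_1}>\log\frac{1-Y_1}{y-1}$. By the lack of memory of $S_1$,
$$\mathbb E_\Theta[\xi_{T_1}\mid Y_1,\ \tau_y>1]=\frac r\lambda+\log\max\Big\{Y_1,\frac{1-Y_1}{y-1}\Big\}\ge\frac r\lambda-\log y>0 .$$
For one block of the jump clock, the ratio (16) is at least $1+\delta\xi_{T_1}$. Hence
$$t_1^\Theta(y)-t_1^{\Theta_n}(y)\ge\delta\,\mathbb E_\Theta[\xi_{T_1};\tau_y>1]\ge c\,\varepsilon .$$

*Step 3: the survivors are hard to distinguish.* Fix a clock. Let $U_m$ be the sum $\sum_{T_k\le\sigma_m}\log(1+h(Y_k))$ minus its $\mathbb P^*$-expectation. We have $0\le\log(1+h)\le h\le1$. Since $\kappa_j>\kappa_a$, (14) gives $\int h^2G^\bullet\le C/n$ for both clocks.

Under $\mathbb P^*$, the variable $U_m$ is a centred compound Poisson variable or a centred i.i.d. sum. In both cases, the bound $e^t-1-t\le t^2e^{|t|}$ gives $\log\mathbb E^*e^{\pm16U_m}\le Cm/n$. Lemma A.6 with $g(t)=e^{4t}$ now yields $\mathbb E_Qe^{4|U_n|}\le C$.

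Let $W=\delta V_n+U_n$. Since $\delta\to0$, (8) and the Cauchy–Schwarz inequality give $\mathbb E_Qe^{2|W|}\le C$. By (16), the density of $Q^\bullet_{\Theta_n,n}$ with respect to $Q$ is $e^W/\mathbb E_Qe^W$. By Jensen's inequality, its second moment is at most $\mathbb E_Qe^{2W}(\mathbb E_Qe^{-W})^2\le C$. Taking the product over the two clocks, we obtain a constant $C_1$ such that every event $B$ satisfies
$$\mathbf Q_{\Theta_n,n}(B)^2\le C_1\,\mathbf Q_{\Theta,n}(B).$$
Take $B=\{|\widetilde\Psi-\Psi(\Theta)|\ge|\Psi(\Theta_n)-\Psi(\Theta)|/2\}$. Either $\mathbf Q_{\Theta,n}(B)\ge1/(4C_1)$, or $\mathbf Q_{\Theta_n,n}(B^c)\ge1/2$. Together with Step 2, this is the required lower bound.

*Step 4: the rate at $\Theta_n$.* Let $\psi_n$ and $\kappa_n$ be the function $\psi$ and the minimiser $\kappa_a$ of the model $\Theta_n$. For $s\ge\kappa$, (14) and the Cauchy–Schwarz inequality give
$$\psi_n'(s)=\psi'(s+\delta)-\lambda\int_0^1h\,u^{s+\delta}|\log u|\,G\ \ge\ \psi'(s)-Cn^{-1/2}.$$
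Since $\psi'(\kappa)=0<\psi''(\kappa)$, we get $\kappa_n\le\kappa+Cn^{-1/2}$. As $v^\kappa\ge1/n$, it follows that $u^{-\kappa_n}\le Cu^{-\kappa}$ on $[v,1]$. Also $G_n\le3G$ for large $n$. Evaluating (3) at $v$ and using (15), we conclude that
$$\varepsilon_n(\Theta_n)\le C\big(F(v)+(I/n)^{1/2}\big)\le C\,\varepsilon_n(\Theta).\qquad∎$$
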